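# From Oblivious to Adaptive Differential Privacy under Continual Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bun, Gaboardi, and Wagaman [BGW26] separated oblivious and adaptive differential privacy under continual observation. Their adversary defeats the *accuracy* of a private algorithm, and they ask whether adaptivity can also force a failure of *privacy*. We show that adaptive privacy by itself is nearly free.

Consider any algorithm for streams of length $T$ that is $(\varepsilon,\delta)$-DP on streams fixed in advance, with $\varepsilon\le 1/(C\log^3T)$ and $\delta\le T^{-C\log T}$ for an absolute constant $C$. We transform it into an algorithm that is $(1,1/T)$-DP against every adaptive adversary. On every fixed stream, the output distribution changes by at most $1/T$ in total variation. The theorem assumes nothing about the problem, the structure of the algorithm, or the size of the data universe. For small universes it also nearly preserves $\varepsilon$. Earlier transfer theorems covered only pure DP and particular families of mechanisms.

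The requirement on $\delta$ is optimal up to the constant $C$, and some polylogarithmic loss in $\varepsilon$ is necessary. The transformation is inefficient, which is unavoidable under the Decisional Diffie–Hellman assumption.

## 1 Introduction

Differential privacy (DP) [DMNS06] limits what a published analysis reveals about any one person. In the *continual observation* model [DNPR10, CSS11], records arrive one at a time and the algorithm publishes an output after each. The guarantee applies to all the outputs together.

The model has two versions. In the *oblivious* version, the stream is fixed before the algorithm starts. In the *adaptive* version, formalized by Jain, Raskhodnikova, Sivakumar, and Smith [JRSS23], an adversary chooses each record after seeing the earlier outputs. The oblivious version is easier to analyze. A deployed system needs the adaptive guarantee, since the people who supply its data can also read what it publishes.

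An adaptive adversary can try to make the answers wrong, or to make them reveal too much. The separation of Bun, Gaboardi, and Wagaman [BGW26] is of the first kind: their oblivious algorithm stays private under attack but loses its accuracy. They ask whether there is a separation of the second kind, in which every accurate, obliviously private algorithm becomes blatantly nonprivate.

Denisov et al. [DMRST22] showed that pure DP always survives adaptivity, and that approximate DP need not. For instance, an algorithm might publish a random password and disclose its data when the password is echoed back. That algorithm is easy to fix, but it leaves a general question.

> *Can every obliviously private algorithm be made adaptively private without changing how it behaves on fixed streams?*

We show that it can, at a small cost in the privacy parameters.

### 1.1 Our Results

Call $\mathcal M'$ *$\beta$-faithful* to $\mathcal M$ if their output distributions are within total variation distance $\beta$ on every fixed stream. A faithful algorithm inherits every accuracy guarantee that $\mathcal M$ has on fixed streams, with failure probability larger by at most $\beta$.

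**Theorem 1.1** (Theorems 3.4 and 3.5, informal). *There is a constant $C$ such that the following holds. Let $\mathcal M$ be $(\varepsilon,\delta)$-DP under **oblivious** continual observation, with $\varepsilon\le1$ and $\delta\le T^{-C\log T}$.*

1. *If $\varepsilon\le 1/(C\log^3T)$, then some algorithm that is $(1/T)$-faithful to $\mathcal M$ is $(1,1/T)$-DP under **adaptive** continual observation.*
2. *If the data universe has size at most $T$, then some algorithm that is $(1/T)$-faithful to $\mathcal M$ is $(\varepsilon+0.01,1/T)$-DP under **adaptive** continual observation.*

The formal statements allow general target parameters. The error of a private algorithm usually grows polynomially in $1/\varepsilon$ and $\log(1/\delta)$. For every such algorithm, adaptive privacy therefore costs at most a $\operatorname{polylog}T$ factor in error on fixed streams (Corollary 3.6). Any larger gap must come from requiring *accuracy* on adaptive streams. By [BGW26], no transformation can provide that in general.

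We also show that each cost in the first item is needed. The lower bounds exhibit explicit problems, so they apply to all accurate algorithms, faithful or not.

**Theorem 1.2** (Theorems 4.1–4.3, informal). *There are constants $c,C'>0$ such that the first item of Theorem 1.1 becomes false after any one of the following changes.*

1. *We allow $\delta=T^{-c\log T}$, even with $\varepsilon=T^{-1/5}$.*
2. *We allow $\varepsilon=C'/\sqrt{\log T}$, even with arbitrarily small $\delta>0$.*
3. *We require polynomial running time to be preserved, assuming that Decisional Diffie–Hellman is hard.*

These results address the question of [BGW26] when accuracy is measured on fixed streams and the privacy parameters may degrade as stated. Within the range of Theorem 1.1, no problem forces adaptive nonprivacy. The first two lower bounds give problems outside that range for which accuracy is incompatible with adaptive privacy.

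**Techniques.** Our algorithms monitor the likelihood ratios of $\mathcal M$. A pair of streams is *safe* if the outputs so far are about equally likely under both, and the next output is unlikely to change this. We cannot simply halt when the input belongs to an unsafe pair, because halting would itself leak information. Instead we compute the distance from the input to the nearest unsafe pair, and test that distance privately before drawing each output. On a fixed stream, all nearby pairs stay safe with high probability, so the algorithm does not halt.

This fails for large universes, where every stream may have an unsafe neighbor. There we compare the input only with versions of itself in which a few records are erased. The algorithm predicts the next output of $\mathcal M$ from a weighted mixture of the erased versions that are still safe. An adversary can eliminate versions at every step, and each elimination distorts the likelihood of the transcript. We charge this distortion to the fraction of weight eliminated. The charges telescope to a polylogarithmic total.

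### 1.2 Related Work

The closest work is [DMRST22], which transfers oblivious privacy to the adaptive setting for pure DP and for Gaussian matrix mechanisms. Chan, Shi, Zhao, and Zhou [CSZZ26] do so for mechanisms that use fresh randomness in each round and satisfy a decomposability condition. Both results leave the algorithm and its parameters unchanged, which is impossible in general. Our theorem cannot be obtained by passing through pure DP, since some problems have approximate-DP algorithms and no pure-DP ones.

The separation in [BGW26] builds on one of Bun, Steinke, and Ullman [BSU17] for static data. Li, Wang, and Ye [LWY26] give a separation for a natural selection problem. All three lower bounds require accuracy against the adaptive adversary. For linear queries on static data, Nikolov and Tang [NT26] show that adaptivity costs only polylogarithmic factors, even for accuracy.

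Our proofs borrow several ideas.

- Privately testing the distance to a bad input is the propose-test-release method of Dwork and Lei [DL09]. Jain, Smith, and Wagaman [JSW24] run it online with the sparse vector technique. Stopping before a privacy budget is exceeded also underlies privacy filters [RRUV16].
- Our clean sets adapt the stable subsets of Kohli and Laskowski [KL23], developed further in [LRSS25]. Ghazi et al. [GKKMMZ23] combine a similar notion with a union bound over deletions to obtain user-level privacy. These works concern the batch model.
- The weight argument follows the analysis of weighted majority [LW94].
- Our computational lower bound follows Bun, Chen, and Vadhan [BCV16] in asking the algorithm to output a witness-indistinguishable proof. It uses lossy encryption [PVW08] and the disjunctive proofs of [CDS94].

### 1.3 Open Questions

The loss in $\varepsilon$ for arbitrary universes lies between $\sqrt{\log T}$ and $\log^3T$. *What is the right exponent?*

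Our lower bound for $\delta$ uses a very large universe. *Does polynomially small $\delta$ suffice when the universe has polynomial size?*

## 2 Preliminaries

Random variables $U,V$ are *$(\varepsilon,\delta)$-indistinguishable*, written $U\approx_{\varepsilon,\delta}V$, if $\Pr[U\in E]\le e^\varepsilon\Pr[V\in E]+\delta$ for all events $E$, and likewise with $U$ and $V$ exchanged. Iterating the definition gives the following fact.

**Fact 2.1** (Group privacy). *If $U_{j-1}\approx_{\varepsilon,\delta}U_j$ for all $j\in[h]$, then $U_0$ and $U_h$ are $(h\varepsilon,\,he^{h\varepsilon}\delta)$-indistinguishable.*

### 2.1 Differential Privacy under Continual Observation

Fix a horizon $T\ge2$, a data universe $\mathcal X$, and an output space $\mathcal Y$. We take both sets to be countable, with no bound on their sizes. At step $t\in[T]$, an algorithm receives $x_t\in\mathcal X$ and outputs $a_t\in\mathcal Y$. Distance between streams is Hamming distance, and *neighbors* are streams at distance at most one.

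**Definition 2.2** (Oblivious privacy [DNPR10, CSS11]). An algorithm $\mathcal M$ is *obliviously $(\varepsilon,\delta)$-DP* if $\mathcal M(x)\approx_{\varepsilon,\delta}\mathcal M(x')$ for all neighbors $x,x'\in\mathcal X^T$.

**Definition 2.3** (Adaptive privacy [JRSS23]). In the privacy game, an adversary chooses each record using its own coins and the earlier outputs. At one step of its choice it submits a *challenge*, which is a pair of records. The algorithm receives the left or right record according to the *side* of the game, and is not told which step is the challenge. The adversary's *view* consists of its coins and the outputs. The algorithm is *adaptively $(\varepsilon,\delta)$-DP* if every adversary's views on the two sides are $(\varepsilon,\delta)$-indistinguishable.

Our algorithms may *halt*, after which they output a special symbol at every step.

### 2.2 The Threshold Test

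We write $(\varepsilon,\delta)$ for the parameters of the given algorithm and $(\eta,\beta)$ for the target parameters. For $\eta\in(0,1]$ and $\beta\in(0,1)$, set
$$L=\ln(8T/\beta),\qquad r=\lceil 32L/\eta\rceil .$$
The *threshold test* draws independent $\nu_0\sim\mathrm{Lap}(4/\eta)$ and $\nu_1,\dots,\nu_T\sim\mathrm{Lap}(8/\eta)$. Given scores $s_1,s_2,\dots$, it stops at the first $t$ with $s_t+\nu_t\ge r/2+\nu_0$. We say that *the noise is small* if $|\nu_t|<r/4$ for all $0\le t\le T$.

**Fact 2.4.**

1. *On two fixed score sequences that differ by at most $1$ in each entry, the stopping times in $[T]\cup\{\infty\}$ are $(\eta/2,0)$-indistinguishable.*
2. *The noise is small with probability at least $1-\beta/4$. In that case the test continues on every score $0$ and stops on any score $r$.*

The first item is the privacy of AboveThreshold [DR14, Theorem 3.23]. The second holds because $(T+1)e^{-\eta r/32}\le\beta/4$.

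## 3 From Oblivious to Adaptive Privacy

We begin with a definition and two lemmas. We then give the transformation for finite universes (Section 3.1) and for arbitrary universes (Section 3.2).

Fix an algorithm $\mathcal M$. Given an output sequence $a$, let $P_t(z)$ be the probability that the first $t$ outputs of $\mathcal M$ on stream $z$ are $a_{\le t}$. This quantity depends only on $z_{\le t}$ and $a_{\le t}$, and $P_0(z)=1$. When $P_{t-1}(z)>0$, let $K_t(\cdot\mid z)$ be the distribution of the $t$-th output of $\mathcal M(z)$ conditioned on $a_{<t}$.

**Definition 3.1** (Safe pairs). Fix $\kappa>0$ and $\gamma\in(0,1)$. Streams $z,z'$ are *$\kappa$-close at time $t$* if $P_t(z)$ and $P_t(z')$ are positive and within a factor $e^\kappa$ of each other. The pair $(z,z')$ is *safe at time $t$* if

1. the streams are $\kappa$-close at time $t-1$, and
2. for each $w\in\{z,z'\}$, they are $\kappa$-close at time $t$ with probability at least $1-\gamma$ over $a_t\sim K_t(\cdot\mid w)$.

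Safety at time $t$ depends only on $z_{\le t}$, $z'_{\le t}$, and $a_{<t}$. It can therefore be checked before $a_t$ is drawn. Our first lemma says that fixed pairs are almost always safe.

**Lemma 3.2.** *Let $\mathcal M$ be obliviously $(\varepsilon,\delta)$-DP. Let $1\le h\le R$ be integers, let $\lambda\in(0,1]$, and set $\kappa=h\varepsilon+\lambda$. Suppose $z$ is within distance $R$ of $x$, and $z'$ is within distance $h$ of $z$. Then*
$$\Pr_{a\sim\mathcal M(x)}\bigl[(z,z')\text{ is unsafe at some time}\bigr]\le\frac{34Re^{3R\varepsilon}\delta}{\lambda\gamma}.$$

*Proof.* Let $\mu_z$ and $\mu_{z'}$ be the distributions of $\mathcal M(z)$ and $\mathcal M(z')$. Let $E$ be the event that $z,z'$ fail to be $\kappa$-close at some time. Let $E_+\subseteq E$ be the event that $P_t(z)>e^\kappa P_t(z')$ at the first such time, and define $E_-$ symmetrically. The rest of $E$ has probability zero under both distributions.

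Summing over the output prefixes at which $E_+$ first occurs gives $\mu_{z'}(E_+)\le e^{-\kappa}\mu_z(E_+)$. By Fact 2.1,
$$\mu_z(E_+)\le e^{h\varepsilon}\mu_{z'}(E_+)+he^{h\varepsilon}\delta\le e^{-\lambda}\mu_z(E_+)+he^{h\varepsilon}\delta .$$
Since $1-e^{-\lambda}\ge\lambda/2$, both distributions give $E_+$ probability at most $\delta_1=2he^{h\varepsilon}\delta/\lambda$. The same holds for $E_-$, so both give $E$ probability at most $2\delta_1$.

For $w\in\{z,z'\}$, let $F_w$ be the event that at some time $t$, condition 1 of Definition 3.1 holds and condition 2 fails for $w$. Partition $F_w$ according to the prefix $a_{<t}$ at the first such time. Conditioned on any of these prefixes, $E$ has $\mu_w$-probability more than $\gamma$. Hence $\mu_w(F_w)\le2\delta_1/\gamma$. Condition 1 holds on each prefix, so also $\mu_z(F_w)\le e^\kappa\mu_w(F_w)$.

If the pair is ever unsafe, then $E\cup F_z\cup F_{z'}$ occurs. Under $\mu_z$ this has probability at most
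$$6e^\kappa\delta_1/\gamma\le33Re^{2R\varepsilon}\delta/(\lambda\gamma).$$
Applying Fact 2.1 to $x$ and $z$ completes the proof. ∎

The second lemma reduces adaptive privacy to a bound on one likelihood ratio. Let $\mathcal N$ be an algorithm, and let $Q_t(x)$ be the probability that its first $t$ outputs on $x$ are $a_{\le t}$. Let $s_t$ be a score computed from $x_{\le t}$ and $a_{<t}$. The score has *sensitivity one* if, for every $a_{<t}$, changing one record changes it by at most $1$.

The *tested version* of $\mathcal N$ submits $s_t$ to the threshold test at each step. It halts if the test stops, and otherwise releases the next output of $\mathcal N$.

Consider the privacy game for the tested version, with a deterministic adversary and either side. Let $\tau$ be the number of outputs released before halting, with $\tau=T$ if there is no halt. Let $x$ be the stream received. Let $x'$ be the stream that the other side would have supplied in response to the same outputs. Then $x$ and $x'$ are neighbors.

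**Lemma 3.3.** *Suppose the scores have sensitivity one, and $\Pr[Q_\tau(x)>e^\Lambda Q_\tau(x')]\le\beta$ for every deterministic adversary and each side. Then the tested version of $\mathcal N$ is adaptively $(\Lambda+\eta/2,\beta)$-DP.*

*Proof.* By conditioning on the adversary's coins, we may assume that it is deterministic. Its view is then determined by $(\tau,a_{\le\tau})$. This value also determines the records and scores on both sides, up to and including the halting step.

The test's noise is independent of the coins of $\mathcal N$. So the value has probability $Q_\tau(x)H$ on the current side, where $H$ is the probability that the test continues for exactly $\tau$ steps on these fixed scores. On the other side it has probability $Q_\tau(x')H'$, and $H\le e^{\eta/2}H'$ by Fact 2.4. The ratio is therefore at most $e^{\Lambda+\eta/2}$, outside a set of views of probability at most $\beta$. ∎

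### 3.1 Algorithm for Finite Universes

For a finite universe, it is enough to run $\mathcal M$ and halt when the input comes near an unsafe pair.

**Theorem 3.4** (Finite universes). *There is an absolute constant $C$ such that the following holds for all $\varepsilon\ge0$, $\eta\in(0,1]$, and $\beta\in(0,1)$. Let $\mathcal X$ be finite, and let $\mathcal M$ be obliviously $(\varepsilon,\delta)$-DP with*
$$\delta\le\bigl(e^\varepsilon T|\mathcal X|\bigr)^{-CL/\eta}.$$
*Then some algorithm that is $\beta$-faithful to $\mathcal M$ is adaptively $(\varepsilon+\eta,\beta)$-DP.*

*Proof.* Set $\kappa=\varepsilon+\eta/2$ and $\gamma=\beta/(2T)$. Let $U_t$ be the set of $z\in\mathcal X^t$ that have a neighbor $z'$ for which $(z,z')$ is unsafe at time $t$. This set depends only on $a_{<t}$. Hence the score
$$s_t=\max\{0,\ r-\operatorname{dist}(x_{\le t},U_t)\}$$
has sensitivity one, where the distance to the empty set is infinite. Let $\mathcal M'$ be the tested version of $\mathcal M$.

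We first prove privacy, using Lemma 3.3 with $\Lambda=\kappa$. If $(x,x')$ is unsafe at time $t$, then $s_t=r$. So when the noise is small, outputs are released only at times when $(x,x')$ is safe. Given the past, a released output has distribution $K_t(\cdot\mid x)$. At a safe time, it breaks $\kappa$-closeness with probability at most $\gamma$. Therefore
$$\Pr[P_\tau(x)>e^\kappa P_\tau(x')]\le\beta/4+T\gamma\le\beta .$$

We next prove faithfulness. Fix $x$, and run $\mathcal M$ and $\mathcal M'$ with the same coins for $\mathcal M$. They agree unless $\mathcal M'$ halts. With small noise, halting requires a positive score. A positive score requires an unsafe pair of neighbors $z,z'$ with $\operatorname{dist}(x,z)<r$, where we extend prefixes using the rest of $x$. There are at most $(T|\mathcal X|)^r$ such pairs. By Lemma 3.2 with $h=1$, $R=r$, and $\lambda=\eta/2$, the halting probability is at most
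$$\frac\beta4+(T|\mathcal X|)^r\cdot\frac{136\,rTe^{3r\varepsilon}\delta}{\eta\beta}.$$
This is at most $\beta$ when $C$ is large enough. ∎

### 3.2 Algorithm for Arbitrary Universes

We now remove all dependence on $\mathcal X$. Recall that $L=\ln(8T/\beta)$.

**Theorem 3.5** (Arbitrary universes). *There is an absolute constant $C$ such that the following holds for all $\eta\in(0,1]$ and $\beta\in(0,1)$. Let $\mathcal M$ be obliviously $(\varepsilon,\delta)$-DP with*
$$\varepsilon\le\frac{\eta^3}{CL^3}\qquad\text{and}\qquad\delta\le T^{-CL/\eta}.$$
*Then some algorithm that is $\beta$-faithful to $\mathcal M$ is adaptively $(\eta,\beta)$-DP.*

The algorithm keeps a family of small sets of positions whose erasure restores safety. Safety is required to persist under further erasures. Neighboring streams become identical once the differing record is erased, so this requirement lets us compare the two sides of the privacy game.

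*Proof.* Set
$$R=2r+1,\quad J=1+rL,\quad\kappa=\frac{\eta}{32J},\quad\gamma=\frac{\beta}{12T(T+1)^r},\quad\theta=e^{-L}=\frac{\beta}{8T}.$$

**The algorithm.** Fix any record $\bot\in\mathcal X$. For $B\subseteq[T]$, let $x^B$ be $x$ with the records in positions $B$ replaced by $\bot$.

Call $B$ *clean for $x$ at time $t$* if $(x^D,x^{D'})$ is safe at all times $1,\dots,t$ whenever $B\subseteq D\subseteq D'\subseteq[T]$ and $|D'|\le R$. Let $\mathcal C_t$ be the family of clean sets of size at most $r$. Then $\mathcal C_1\supseteq\mathcal C_2\supseteq\cdots$, and $|\mathcal C_t|\le(T+1)^r$. Define
$$s_t=\min\bigl(\{r\}\cup\{|B|:B\in\mathcal C_t\}\bigr).$$
Both $\mathcal C_t$ and $s_t$ depend only on $x_{\le t}$ and $a_{<t}$.

At step $t$, an auxiliary algorithm $\mathcal N$ does the following.

1. If $\mathcal C_t$ is empty, it outputs a fixed element of $\mathcal Y$.
2. Otherwise it picks $B\in\mathcal C_t$ with probability proportional to $\theta^{|B|}P_{t-1}(x^B)$, and outputs $a_t\sim K_t(\cdot\mid x^B)$.

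Taking $D=D'=B$ shows that $P_{t-1}(x^B)>0$ for $B\in\mathcal C_t$, so this is well defined. Let $\mathcal M'$ be the tested version of $\mathcal N$.

For a nonempty family $\mathcal C$, write
$$W(\mathcal C)=\sum_{B\in\mathcal C}\theta^{|B|},\qquad\Phi_t(\mathcal C)=\frac1{W(\mathcal C)}\sum_{B\in\mathcal C}\theta^{|B|}P_t(x^B).$$
In case 2, $\mathcal N$ outputs $a_t$ with probability $\Phi_t(\mathcal C_t)/\Phi_{t-1}(\mathcal C_t)$. Since $\Phi_0=1$, whenever $\tau\ge1$ and $\mathcal C_\tau\neq\emptyset$ we have
$$Q_\tau(x)=\Phi_\tau(\mathcal C_\tau)\prod_{t=1}^{\tau-1}\frac{\Phi_t(\mathcal C_t)}{\Phi_t(\mathcal C_{t+1})}.\tag{1}$$

**Sensitivity.** Suppose $x_{\le t}$ and $x'_{\le t}$ agree outside position $i$, and $B$ is clean for $x$. Supersets of clean sets are clean, so $B\cup\{i\}$ is clean for $x$. That property involves only streams in which position $i$ is erased. Thus $B\cup\{i\}$ is also clean for $x'$, and the score has sensitivity one.

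**Comparing the two sides.** Consider the privacy game as in Lemma 3.3, and use primes for quantities computed from $x'$. The *candidates at time $t$* are the streams $x^B$ for $B\in\mathcal C_t$ and $(x')^{B'}$ for $B'\in\mathcal C'_t$. There are at most $2(T+1)^r$ of them.

Call a run *good* if, at every time $t\le\tau$, both $\mathcal C_t$ and $\mathcal C'_t$ are nonempty and all candidates are pairwise $4\kappa$-close. We claim that a run is good with probability at least $1-\beta$.

If the noise is small and $t\le\tau$, then $s_t\le r-1$. By the sensitivity argument, both families are then nonempty.

Next, condition on the history just before $a_t$ is drawn. Let $z,z'$ be any two candidates, with erased sets $B,B'$. Let $i$ be a position outside which $x_{\le t}$ and $x'_{\le t}$ agree, and put $D=B\cup B'\cup\{i\}$. Then $|D|\le R$, and $w=x^D$ agrees with $(x')^D$ through time $t$. Since $B$ and $B'$ are clean, both $(z,w)$ and $(z',w)$ are safe at time $t$.

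Draw $a_t\sim K_t(\cdot\mid z)$. Except with probability $\gamma$, the streams $z,w$ are $\kappa$-close at time $t$. They were also $\kappa$-close at time $t-1$, so every such outcome satisfies
$$K_t(a_t\mid z)\le e^{2\kappa}K_t(a_t\mid w).$$
By the safety of $(z',w)$, those outcomes on which $z',w$ fail to be $\kappa$-close have total probability at most $e^{2\kappa}\gamma\le2\gamma$. So $z,z'$ are $2\kappa$-close at time $t$ except with probability $3\gamma$.

Take a union bound over $z'$. Except with probability $6(T+1)^r\gamma=\beta/(2T)$, every candidate is $2\kappa$-close to $z$, and hence all are pairwise $4\kappa$-close. The actual output is drawn from a mixture of the distributions $K_t(\cdot\mid z)$ over candidates $z$, so the same bound applies to it. Summing over $t$, a run fails to be good with probability at most $\beta/4+\beta/2$. This proves the claim.

**Privacy.** Fix a good run with $\tau\ge1$; the case $\tau=0$ is trivial. For $t<\tau$, let $f_t=1-W(\mathcal C_{t+1})/W(\mathcal C_t)$ be the fraction of weight eliminated. All candidates are $4\kappa$-close at time $t$, so
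$$\frac{\Phi_t(\mathcal C_t)}{\Phi_t(\mathcal C_{t+1})}=1-f_t+f_t\xi_t\qquad\text{for some }\xi_t\in[e^{-4\kappa},e^{4\kappa}].$$
The logarithm of this ratio is at least $f_t\ln\xi_t\ge-4\kappa f_t$, by concavity. It is at most $f_t(\xi_t-1)\le8\kappa f_t$, since $4\kappa\le1$. Moreover,
$$\sum_{t<\tau}f_t\le\sum_{t<\tau}\ln\frac{W(\mathcal C_t)}{W(\mathcal C_{t+1})}=\ln\frac{W(\mathcal C_1)}{W(\mathcal C_\tau)}\le\ln\frac{(1+\theta)^T}{\theta^r}\le J.$$
The same bounds hold for $x'$. Closeness at time $\tau$ gives $\Phi_\tau(\mathcal C_\tau)\le e^{4\kappa}\Phi'_\tau(\mathcal C'_\tau)$. Applying (1) to both streams,
$$\ln\frac{Q_\tau(x)}{Q_\tau(x')}\le4\kappa+8\kappa J+4\kappa J\le16\kappa J=\frac\eta2 .$$
By Lemma 3.3, $\mathcal M'$ is adaptively $(\eta,\beta)$-DP.

**Faithfulness.** We have $\kappa/(2R)=\Theta(\eta^3/L^3)$. So for large $C$, the algorithm $\mathcal M$ is obliviously $(\kappa/(2R),\delta)$-DP.

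Fix $x$. Let $G$ be the set of output sequences for which every pair $(x^D,x^{D'})$ with $D\subseteq D'$ and $|D'|\le R$ is safe at all times. There are at most $(2T+1)^R$ such pairs. Lemma 3.2 with $h=R$ and $\lambda=\kappa/2$ gives
$$\Pr[\mathcal M(x)\notin G]\le(2T+1)^R\cdot\frac{136R\,\delta}{\kappa\gamma}.$$
The coefficient of $\delta$ is $T^{O(r)}$, and so is $1/\beta$. Hence this probability is at most $\beta/4$ when $C$ is large enough.

For $a\in G$, every score is zero and $\mathcal C_t$ always consists of all sets of size at most $r$. Keeping only the term $B=\emptyset$ in (1),
$$Q_T(x)=\Phi_T(\mathcal C_T)\ge\frac{P_T(x)}{(1+\theta)^T}\ge(1-\beta/8)P_T(x).$$
The test continues on all the zero scores with probability at least $1-\beta/4$. Thus $\Pr[\mathcal M'(x)=a]\ge(1-3\beta/8)\Pr[\mathcal M(x)=a]$ for all $a\in G$. The total variation distance is at most $\beta/4+3\beta/8\le\beta$. ∎

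In both theorems, $\mathcal M'$ is private no matter what $\mathcal M$ is. The oblivious privacy of $\mathcal M$ is used only for faithfulness. Substituting the parameters of Theorem 3.5 gives the following, for any notion of error.

**Corollary 3.6.** *Suppose that for all $\varepsilon,\delta\in(0,1)$, a problem has an obliviously $(\varepsilon,\delta)$-DP algorithm whose error on each fixed stream is at most $\alpha\cdot(\ln(2/\delta)/\varepsilon)^{O(1)}$ with probability at least $3/4$. Then it has an adaptively $(\eta,\beta)$-DP algorithm whose error on each fixed stream is at most $\alpha\cdot(L/\eta)^{O(1)}$ with probability at least $3/4-\beta$.*

## 4 Lower Bounds for Adaptive Privacy

An algorithm *solves* a problem if it is correct with probability at least $2/3$ on every fixed stream. None of the lower bounds assumes accuracy on adaptive streams. In each problem, a record of the wrong type for its position is read as a fixed default value. In this section $\eta$ may exceed $1$.

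### 4.1 Lower Bound on the Loss in δ

Our first problem asks the algorithm to name a committee before the data arrives, and later to report a secret shared by its members. A random committee is safe on a fixed stream. An adaptive adversary, however, knows whom to attack.

**Theorem 4.1.** *For all sufficiently large $T$ and all integers $1\le k\le T^{1/6}$, there is a problem with the following properties.*

1. *Some obliviously $(T^{-1/5},T^{-k/6})$-DP algorithm solves it with failure probability at most $T^{-k/6}$.*
2. *Every adaptively $(\eta,\beta)$-DP algorithm that solves it has $\beta\ge e^{-k\eta}/(2k)$.*

To compare with Theorem 3.5, let $\eta\le1$, $\beta\le1/T$, and $L/\eta\le T^{1/16}$. Then $\varepsilon=T^{-1/5}$ meets that theorem's hypothesis for large $T$. Take $k=\lfloor\ln(1/\beta)/(2\eta)\rfloor=\Theta(L/\eta)$. Now $e^{-k\eta}/(2k)\ge\sqrt\beta/(2k)>\beta$, so no adaptively $(\eta,\beta)$-DP algorithm solves the problem. The requirement $\delta\le T^{-CL/\eta}$ is thus optimal up to $C$ throughout this range.

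*Proof.* Let $n=T-1$. At the first step the input is ignored, and the algorithm must output a $k$-element set $S\subseteq[n]$. Individuals $1,\dots,n$ then arrive. The record of individual $i$ is a table $x_i$ that assigns a positive integer to each $k$-element set.

Individuals $i,j$ *conflict* if $x_i(S')\ne x_j(S')$ for some $S'$ containing both. If there are no conflicts, the final output must be the common value $x_i(S)$ for $i\in S$. Otherwise any final output is correct.

We first give the algorithm. Let $\varepsilon=T^{-1/5}$ and $h=\sqrt T$, and choose $S$ uniformly. Let $\mathrm{vc}(x)$ be the size of a minimum vertex cover of the conflict graph, which has sensitivity one. If $\mathrm{vc}(x)+\mathrm{Lap}(1/\varepsilon)\le h/2$ and some value has a strict majority in $(x_i(S))_{i\in S}$, output that value. Otherwise output $0$. The failure probability is at most $e^{-\varepsilon h/2}\le T^{-k/6}$.

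For privacy, let $x,x'$ differ in individual $i$. If $\mathrm{vc}(x)\ge h-1$, both runs end with output $0$ except with probability $e^{-\varepsilon(h/2-2)}\le T^{-k/6}$.

Otherwise, let $V$ consist of $i$ and a minimum vertex cover for $x$, so $|V|\le h$. Then
$$\Pr[|S\cap V|\ge k/2]\le2^k(h/n)^{k/2}\le T^{-k/6}.$$
For every other $S$, the members outside $V$ form a strict majority, agree with one another, and have the same records in $x$ and $x'$. Conditioned on such an $S$, the runs differ only in the Laplace test, which is $(\varepsilon,0)$-DP.

We now give the attack. The adversary draws an independent uniform $b(S')\in[N]$ for each $k$-element set $S'$, and observes $S$. In hybrid $j\in\{0,\dots,k\}$, it sets $x_i(S')=b(S')$ if $i\in S'$, and $x_i(S')=1$ otherwise. It then overwrites $x_i(S)$ with $1$ for the first $j$ members of $S$.

Let $E$ be the event that the final output is $b(S)$. In hybrid $0$ the stream has no conflicts and does not depend on $S$, so $\Pr[E]\ge2/3$. In hybrid $k$ the stream is independent of $b(S)$ given $S$, so $\Pr[E]\le1/N$. Consecutive hybrids are the two sides of a privacy game. Fact 2.1 gives $2/3\le e^{k\eta}/N+ke^{k\eta}\beta$, and we let $N\to\infty$. ∎

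### 4.2 Lower Bound on the Loss in ε

Theorem 3.4 nearly preserves $\varepsilon$. We show that this is impossible for arbitrary universes, however small $\delta$ is. In our problem, an accurate algorithm must give weak hints about the location of an erased record as the adversary walks down a tree toward it. When no record is erased, the algorithm cannot predict the walk.

**Theorem 4.2.** *Let $T=2^d+d$, $\varepsilon\in(0,1]$, and $\delta>0$. Put $p=\exp(-\varepsilon^2d/338)$. There is a problem with the following properties.*

1. *Some obliviously $(\varepsilon,\delta)$-DP algorithm fails with probability at most $p$ on each fixed stream.*
2. *Every adaptively $(\eta,\beta)$-DP algorithm that solves it has $e^\eta p+\beta\ge2/3$.*

Taking $\varepsilon=C'/\sqrt d$ for a large constant $C'$ gives the second item of Theorem 1.2.

*Proof.* Let $m=\lceil2d/\delta\rceil$. The first $2^d$ individuals are the leaves of a complete binary tree, and we identify each node with its set of leaves. The record of individual $i$ is either $\bot$ or a tuple $(x_{i,0},\dots,x_{i,d-1})$ of vectors in $\mathbb F_2^m$.

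If $A$ is a child of a node at depth $t$ and contains no $\bot$, its *label* is $\sum_{i\in A}x_{i,t}$. A leaf is *intact* if its record is not $\bot$. An internal node is *intact* if both children are intact and their labels differ in exactly one coordinate.

The last $d$ records are queries, indexed by $t=0,\dots,d-1$. In the output preceding query $t$, the algorithm announces $\rho_t\in\mathbb Z_m$. The query is a node $S_t$ at depth $t$ together with $v_t\in\mathbb Z_m$, and the algorithm answers with a bit. Put $j_t=\rho_t+v_t$. If exactly one child of $S_t$ is intact, the query's *target* is coordinate $j_t$ of that child's label. Whenever all $d$ queries have targets, at least $(1/2+\varepsilon/26)d$ answers must equal their targets.

The algorithm chooses each $\rho_t$ uniformly. Let $f_t$ be coordinate $j_t$ of the label of the leftmost intact child of $S_t$, or $0$ if there is none. The algorithm answers $f_t$ with probability $e^{\varepsilon/3}/(1+e^{\varepsilon/3})\ge1/2+\varepsilon/13$, and $1-f_t$ otherwise. By Hoeffding's inequality it fails with probability at most $p$.

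For privacy, it suffices to show that changing one record changes at most three of the bits $f_t$, except with probability $\delta$ over the $\rho_t$. Changing a query changes at most one bit.

Suppose instead that leaf $i$ changes. Only queries with $i\in S_t$ are affected. For these, let $O_t$ be the child of $S_t$ that does not contain $i$. Its label and status are the same in both streams. Exclude the event that, in either stream, some $S_t$ is intact and its children's labels differ at $j_t$. This event has probability at most $2d/m\le\delta$.

- Suppose $O_t$ is intact. Then $f_t$ is coordinate $j_t$ of the label of $O_t$, unless $S_t$ is a non-intact node with two intact children. In each stream, at most one ancestor of $i$ is such a node. This accounts for at most two changed bits.
- Suppose $O_t$ is not intact. Then $f_t=0$ unless the child containing $i$ is intact. That is possible only at the lowest ancestor of $i$ whose other child is not intact. This accounts for at most one changed bit.

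We now give the attack. Independently for each internal node $S$, say at depth $t$, the adversary picks a uniform $j(S)\in\mathbb Z_m$. It picks $(x_{i,t})_{i\in S}$ uniformly subject to their sum being the unit vector at $j(S)$. Every node is then intact.

The adversary picks a uniform leaf $i^*$ and submits the challenge $(x_{i^*},\bot)$. In query $t$, it sends the ancestor $S_t$ of $i^*$ at depth $t$, together with $v_t=j(S_t)-\rho_t$. Let $O_t$ be the child of $S_t$ that does not contain $i^*$. Let $E$ be the event that, for at least $(1/2+\varepsilon/26)d$ values of $t$, answer $t$ equals coordinate $j_t$ of the label of $O_t$.

On the right side, the vectors of $i^*$ are missing. The received leaf records are therefore independent of $j(S_0),\dots,j(S_{d-1})$, so each $v_t$ is uniform and independent of the past. The interaction has the same distribution as if the $v_t$ had been drawn in advance. The only intact child of $S_t$ is $O_t$, so accuracy gives $\Pr[E]\ge2/3$.

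On the left side, condition on the leaf records, the algorithm's coins, and $S_0,\dots,S_t$. This determines answer $t$ and whether each earlier answer matched. Yet $O_t$ is a uniform child of $S_t$, and the two children's labels differ at $j_t$. The matches are thus independent fair coins, and $\Pr[E]\le p$ by Hoeffding's inequality. Adaptive privacy gives $2/3\le e^\eta p+\beta$. ∎

### 4.3 Lower Bound for Efficient Algorithms

Our transformations need the output probabilities of $\mathcal M$, which may be hard to compute. We show that no method preserves efficiency in general.

For each $n$, let $\mathbb G$ be a group of prime order $q\ge2^n$ with generator $g$ and $\operatorname{poly}(n)$-time operations. The Decisional Diffie–Hellman (DDH) assumption says that polynomial-time algorithms have negligible advantage in distinguishing a uniform element of $\mathbb G^3$ from a random *Diffie–Hellman triple* $(h,g^\alpha,h^\alpha)$. It implies that they can compute $\Gamma^w$ from random $(\Gamma,g^w)$ with only negligible probability.

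**Theorem 4.3.** *Assume DDH. There is a problem with horizon $T=4n$ and the following properties.*

1. *Some polynomial-time, obliviously $(n^{-1/2},2^{-\Omega(\sqrt n)})$-DP algorithm solves it with failure probability $2^{-\Omega(\sqrt n)}$.*
2. *No polynomial-time algorithm that solves it is adaptively $(O(\log T),1/T)$-DP.*

The algorithm must encrypt a secret of some individual and prove that it did so. On a fixed stream the encryption key is random, and the ciphertext carries no information. An adaptive adversary can undetectably substitute a key for which it knows how to decrypt.

*Proof.* The stream has four blocks of $n$ records. Correctness is required only on streams of the following form.

1. Block 1 repeats a message $(\Gamma,Y_1,\dots,Y_n)\in\mathbb G^{n+1}$.
2. Block 2 is $w_1,\dots,w_n$ with $g^{w_j}=Y_j$. The algorithm then outputs $\rho\in\mathbb G^3$.
3. Block 3 repeats a message $v\in\mathbb G^3$. The algorithm then outputs $c=(c_1,c_2)\in\mathbb G^2$ and $A_1,\dots,A_n\in\mathbb G^3$.
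4. Block 4 repeats a message $u\in\mathbb Z_q$. The algorithm then outputs $u_j\in\mathbb Z_q$ and $z_j\in\mathbb Z_q^3$ for each $j\in[n]$.

Let the *key* be the coordinatewise product $(h_1,h_2,h_3)=\rho v$, and define the homomorphism
$$\varphi(w,s,t)=\bigl(g^w,\ g^sh_1^t,\ \Gamma^wh_2^sh_3^t\bigr).$$
The outputs are correct if
$$\sum_ju_j=u\qquad\text{and}\qquad\varphi(z_j)=A_j\cdot(Y_j,c_1,c_2)^{u_j}\ \text{ for all }j.\tag{2}$$

We first give the algorithm. Let $\varepsilon=n^{-1/2}$. After each block it computes a count. For block 2 this is the number of valid $w_j$, and for the other blocks it is the multiplicity of the most frequent record. It halts unless the count exceeds $n/2$ and the count plus $\mathrm{Lap}(1/\varepsilon)$ is at least $3n/4$. In blocks 1, 3, and 4, it takes the majority record as the message.

The algorithm picks $\rho$ uniformly and takes any valid $w_i$. For uniform $s,t$, it defines $c$ by $(Y_i,c_1,c_2)=\varphi(w_i,s,t)$. For $j\ne i$ it picks $u_j,z_j$ uniformly and defines $A_j$ by (2). It sets $A_i=\varphi(y)$ for uniform $y$. On receiving $u$, it sets $u_i=u-\sum_{j\ne i}u_j$ and $z_i=y+u_i(w_i,s,t)$. Then (2) holds. On a stream of the required form, it halts with probability at most $4e^{-\varepsilon n/4}$.

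For privacy, call the halting decisions and accepted messages the *summary*. Consider the block containing the changed record, conditioned on the earlier part of the summary. If both counts exceed $n/2$, any majority message is the same in both streams, and the test is $(\varepsilon,0)$-DP. Otherwise both runs halt except with probability $e^{-\varepsilon(n/4-1)}$. The later blocks are unchanged, so the summary is $(\varepsilon,e^{-\varepsilon(n/4-1)})$-DP.

On a fixed stream the summary is independent of $\rho$. Given the summary, the key is thus a Diffie–Hellman triple with probability only $1/q$. For any other key, $\varphi$ is a bijection. In that case $c$, the $u_j$, and the $z_j$ are uniform subject to $\sum_ju_j=u$, and (2) determines the $A_j$. If the algorithm halts, everything it has already output is uniform.

So, conditioned on the summary, the output is within total variation distance $1/q$ of a distribution that depends only on the summary. This adds at most $(1+e^\varepsilon)/q$ to $\delta$, and proves the first item.

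Now take any polynomial-time algorithm that solves the problem. The adversary draws $\Gamma,w_1,\dots,w_n,u$ uniformly and sends a stream of the required form. It also draws a key $\mathbf h$, and forces this key by sending $v=\mathbf h/\rho$.

If $\mathbf h$ is uniform, then $v$ is uniform and independent of the past. So (2) holds with probability at least $2/3$. Since (2) can be checked efficiently, DDH implies that it holds with probability at least $2/3-o(1)$ when $\mathbf h=(h,g^\alpha,h^\alpha)$ for random $h,\alpha$. The adversary uses such a key.

The image of $\varphi$ now lies in the subgroup $H=\{(g^w,b,\Gamma^wb^\alpha):w\in\mathbb Z_q,\ b\in\mathbb G\}$. Suppose $c_2c_1^{-\alpha}\ne\Gamma^{w_j}$ for all $j$. Then no $(Y_j,c_1,c_2)$ lies in $H$. Since $q$ is prime, each $A_j$ admits at most one $u_j$ satisfying (2), so at most one value of $u$ can be answered. That value is sent with probability $1/q$. Hence, for large $n$, with probability at least $1/2$ we have $c_2c_1^{-\alpha}=\Gamma^{w_j}$ for some $j$.

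Finally, let the adversary pick a uniform $i^*\in[n]$ and submit the challenge $(w_{i^*},0)$ in block 2. Let $E$ be the event that $c_2c_1^{-\alpha}=\Gamma^{w_{i^*}}$. On the left side, $\Pr[E]\ge1/(2n)=2/T$. On the right side, the interaction can be simulated efficiently from $(\Gamma,Y_{i^*})$ without knowing $w_{i^*}$, so $\Pr[E]$ is negligible. This rules out adaptive $(O(\log T),1/T)$-DP. ∎
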